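\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A\arabic{lemma}}
\newcommand{\dd}{{\rm d}}
\newcommand{\E}{{\rm E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{Sharp Limits of Matrix and Tensor Summaries\\ for High-Dimensional Extremes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much the tail pairwise dependence matrix, and its analogues of higher order, can fail to reveal about the risk of an exceedance.
If two nonnegative regularly varying vectors of dimension $p$ and tail index $2$ share this matrix, then their limiting probabilities of exceeding a threshold in some component differ by a factor of at most $(1+\sqrt p)^2/4$.
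The bound extends to unions of half-spaces with nonnegative normals, and it is attained when $p$ is a perfect square.
Standardizing to an integer tail index $k$ replaces the matrix by a tensor of order $k$.
For fixed $k$ the worst-case factor for an exceedance in some component is asymptotic to $p/k^2$, and we find it up to universal constants for all $p$ and $k$.
The improvement slows sharply once $k$ passes $\log p$.
The factor is of order $p/\log^4p$ when $k$ is a fixed positive power of $p$, and it stays bounded if and only if $\log k$ is at least of order $\sqrt p$.
\end{abstract}

\section{Introduction}

The angular measure of a regularly varying vector can rarely be estimated well in high dimensions, and so it is common to work with a summary of it.
\citet{ct} proposed the tail pairwise dependence matrix, which collects the second moments of this measure.
They showed that the matrix is completely positive and that each nonnegative factorization of it yields a simple model, from which probabilities of extreme events can be calculated.
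\citet{kz} developed this approach to failure probabilities further.
Different factorizations give different answers, however.
\citet[\S4]{ct} raise the question of how much information the matrix loses, and report similar probabilities for seven five-dimensional models which share one matrix.

Related questions have been studied for other kinds of partial information.
\citet{ei} bound tail probabilities over a neighborhood of a given angular measure, and \citet{ysc} use semi-infinite programming to bound extreme value-at-risk when some extremal coefficients are known.
The closest work to ours is that of \citet{ln}.
They show that the probabilities of all intersections of at most $k$ out of $p$ events determine the probability of the union up to a factor of order $1+p/k^2$, so that $k$ of order $\sqrt p$ gives a bounded factor.
Their lower bound carries over to our setting.
Their upper bound does not, because moments of the angular measure do not determine the probabilities of joint exceedances.

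We aim to find how far an analysis based on moments of the angular measure can go.
We first answer the question of Cooley and Thibaud with a sharp constant for a large class of risk regions.
We then consider the natural way to improve their summary, which is to standardize to tail index $k$ and retain all moments of order $k$.
This amounts to knowing the tail of every nonnegative linear combination of the components.
Such knowledge identifies the angular measure when the tail index is not an integer \citep{bdm}, and fails to do so when it is \citep{hl}.
We measure that failure for the event that some component is extreme.
For fixed $k$ we obtain the leading constant, and for arbitrary $k$ the order of magnitude.
A bounded factor turns out to require $k=\exp\{\Omega(\sqrt p)\}$, which is exponentially larger than in the problem of Linial and Nisan, and an order of this size also suffices.

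We use the framework of \citet[\S6]{resnick}.
Throughout, $p\ge2$ and $k\ge1$ are integers, $\|x\|=\max_i|x_i|$, and $\Sph=\{w\in\R^p_+:\|w\|=1\}$.
We write $X\in RV^p_+(k)$ if $X$ takes values in $\R^p_+=[0,\infty)^p$ and $n\Pr(n^{-1/k}X\in\cdot)$ converges vaguely on $[0,\infty]^p\setminus\{0\}$ to a nonzero measure $\nu_X$.
In polar coordinates $\nu_X(\dd r\times\dd w)=kr^{-k-1}\dd r\,\dd H_X(w)$, where the angular measure $H_X$ is a finite measure on $\Sph$.
For $g\ge0$ continuous and homogeneous of degree one,
\begin{equation}\label{eq:polar}
\nu_X\{x:g(x)>1\}=\int_\Sph g(w)^k\,\dd H_X(w).
\end{equation}
Integrals of functions homogeneous of degree $k$ do not depend on the norm used to define $H_X$.
Our main quantity of interest is
\[
\theta_X=\nu_X\{x:\max_i x_i>1\}=H_X(\Sph).
\]
We say that $X$ has unit scales if $\int w_i^k\,\dd H_X=1$ for every $i$.
In that case $\theta_X\in[1,p]$ is the extremal coefficient.

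Our examples use the transformed-linear construction of \citet[Corollary 1]{ct}.
Let $A$ be a nonnegative matrix with nonzero columns $a_1,\ldots,a_q$, let $Z_1,\ldots,Z_q$ be independent with $\Pr(Z_j\le z)=\exp(-z^{-k})$, and let $\tau(y)=\log(1+e^y)$ act componentwise.
Then $A\circ Z=\tau\{A\tau^{-1}(Z)\}$ belongs to $RV_+^p(k)$, and
\begin{equation}\label{eq:model}
H_{A\circ Z}=\sum_{j=1}^q\|a_j\|^k\delta_{a_j/\|a_j\|},\qquad \theta_{A\circ Z}=\sum_{j=1}^q\max_i a_{ij}^k .
\end{equation}
The length of $Z$ is always taken to match $A$.
The max-linear model with coefficient matrix $A$ has the same angular measure.

\section{Risk under a common tail pairwise dependence matrix}\label{sec:matrix}

Let $k=2$.
The tail pairwise dependence matrix of $X$ is $\Sigma_X=\int ww^T\dd H_X(w)$, and $\Sigma_{A\circ Z}=AA^T$.
For a nonempty bounded set $V\subset\R^p_+$, consider the risk region
\[
C_V=\{x\in\R^p_+: v^Tx>1\mbox{ for some }v\in V\}.
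\]
Such a region might describe a large loss in one of several long-only portfolios, or a large rainfall total over one of several catchments.
When $V$ consists of the coordinate vectors $e_1,\ldots,e_p$, its measure is $\theta_X$.
All proofs are deferred to the appendix.

\begin{proposition}\label{prop:upper}
Let $X,Y\in RV^p_+(2)$ have the same tail pairwise dependence matrix, of rank $r$.
Then for every nonempty bounded $V\subset\R^p_+$,
\[
\nu_X(C_V)\le\frac{(1+\sqrt r)^2}{4}\,\nu_Y(C_V).
\]
\end{proposition}

John's ellipsoid theorem, applied to the seminorm $\sup_{v\in V}|v^Tx|$, would give the factor $r$.
The smaller constant comes from working in the nonnegative orthant.

To see that it cannot be reduced, let $\one$ be the vector of ones, fix $j\in\{1,\ldots,p\}$, and put
\[
\Sigma_j=\lambda I+(1-\lambda)\one\one^T,\qquad \lambda=\frac{p-j}{p-1}.
\]
This matrix has unit diagonal and leading eigenvalue $j$.
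We factorize it in two ways.
The columns of $A_-$ are all the vectors with $j$ ones and $p-j$ zeros, multiplied by $\binom{p-1}{j-1}^{-1/2}$.
The second factor is the symmetric square root
\[
A_+=\sqrt\lambda\,I+p^{-1}(\sqrt j-\sqrt\lambda)\one\one^T.
\]
In the first model an extreme event affects $j$ components equally.
In the second it has a peak at one component and a common lower level elsewhere.

\begin{proposition}\label{prop:example}
The matrices $A_\pm$ are nonnegative, $A_-A_-^T=A_+A_+^T=\Sigma_j$, and
\[
\theta_{A_-\circ Z}=\frac pj,\qquad
\theta_{A_+\circ Z}=\frac1p\Big\{\sqrt j+\sqrt{(p-1)(p-j)}\Big\}^2 .
\]
If $j$ is an integer nearest to $(p+\sqrt p)/2$, then $\theta_{A_+\circ Z}/\theta_{A_-\circ Z}=(1+\sqrt p)^2/4-O(1/p)$, and the error term is zero when $p$ is a perfect square.
For this $j$ and $p$ a power of $4$, $A_-$ can be replaced by a nonnegative $p\times p$ factor with the same extremal coefficient.
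\end{proposition}

In the last case $\Sigma_j$ is nonsingular, so both factors have the least possible number of columns.
Insisting on a minimal completely positive factorization therefore does not improve the worst case.

\section{Tail dependence tensors of fixed order}\label{sec:fixed}

A componentwise power transformation changes the tail index to any chosen integer $k$ and leaves $\theta_X$ unchanged.
For $X\in RV^p_+(k)$, define the tail dependence tensor $\Sigma_X^{(k)}$ to have entries
\[
\int_\Sph w_{i_1}\cdots w_{i_k}\,\dd H_X(w),\qquad i_1,\ldots,i_k\in\{1,\ldots,p\}.
\]
By \eqref{eq:polar}, knowing this tensor is equivalent to knowing $\nu_X\{x:v^Tx>1\}$ for all $v\in\R_+^p$.
For even $k$, its entries include the tail pairwise dependence matrix of $X^{k/2}$.
We measure the information it loses by
\[
\rho(p,k)=\sup\big\{\theta_X/\theta_Y: X,Y\in RV^p_+(k),\ \Sigma^{(k)}_X=\Sigma_Y^{(k)}\big\}.
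\]
Rescaling the components shows that the same worst-case factor applies to the region $\{x:x_i>u_i\mbox{ for some }i\}$, for any positive thresholds $u_i$.
By \S\ref{sec:matrix}, $\rho(p,2)=(1+\sqrt p)^2/4$ when $p$ is a perfect square.

A standard duality argument, of the kind used by \citet{ysc}, turns the calculation of $\rho(p,k)$ into an approximation problem.
By a form we mean a real homogeneous polynomial.

\begin{proposition}\label{prop:dual}
The factor $\rho(p,k)$ is the least $\rho$ for which some form $Q$ of degree $k$ satisfies
\begin{equation}\label{eq:sandwich}
\|x\|^k\le Q(x)\le\rho\|x\|^k,\qquad x\in\R^p_+.
\end{equation}
The supremum defining $\rho(p,k)$ is attained by two models of type \eqref{eq:model} with unit scales.
\end{proposition}

The choice $Q(x)=\sum_ix_i^k$ gives $\rho(p,k)\le p$.
Approximation of general norms by forms is studied by \citet{barvinok}, and \citet{varju} proves convergence on symmetric polytopes as the degree increases in a fixed dimension.
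Here we need the precise dependence on $p$ for the maximum norm.

\begin{proposition}\label{prop:fixed}
For all $p$ and $k$, $\rho(p,k)\ge p/k^2$. For each fixed $k$, as $p\to\infty$,
\[
\rho(p,k)=\frac p{k^2}+O\big(p^{k/(k+1)}\big).
\]
\end{proposition}

The lower bound uses only vectors of zeros and ones, and is essentially that of \citet{ln}.
The new part is the upper bound.
A Chebyshev polynomial in $\sum_i x_i$ has the right behavior at such vectors, but it is not homogeneous.
We show that it can be made homogeneous without enlarging its range on the unit cube, by applying the tracial joint spectral measure of \citet{heinavaara} to a rank-one perturbation of a diagonal matrix.

\section{Tail dependence tensors of growing order}\label{sec:growing}

Proposition~\ref{prop:fixed} might suggest that a tensor of order about $\sqrt p$ determines $\theta_X$ up to a constant factor.
Our main result shows that this is far from true.
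We write $f\asymp g$ when $f/g$ is bounded above and away from zero.

\begin{proposition}\label{prop:main}
Let
\[
\Lambda=\log\Big\{e+\frac{p}{\log^2(1+k)}\Big\},\qquad G=\Lambda\log\Big(1+\frac k\Lambda\Big).
\]
There is a universal constant $c$ such that, for all $p\ge2$ and $k\ge1$,
\[
c^{-1}\Big(1+\frac p{G^2}\Big)\le\rho(p,k)\le c\Big(1+\frac p{G^2}\Big).
\]
\end{proposition}

\begin{corollary}\label{cor:regimes}
Let $p\to\infty$, with $k$ depending on $p$.
\begin{enumerate}
\item[(i)] If $k\le\log p$, then $\rho(p,k)\asymp p/k^2$.
\item[(ii)] If $k=\lceil p^a\rceil$ for a fixed $a>0$, then $\rho(p,k)\asymp p/\log^4p$.
\item[(iii)] The factor $\rho(p,k)$ is bounded if and only if $p^{-1/2}\log(1+k)$ is bounded away from zero.
\end{enumerate}
\end{corollary}

For $k\ge p$ the tensor contains moments involving all $p$ components at once.
Even so, by (ii) and Proposition~\ref{prop:dual}, two models with unit scales can share the tensor of order $p$ while one has extremal coefficient $O(\log^4p)$ and the other $\Omega(p/\log^4p)$.

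The reason is that a form satisfying \eqref{eq:sandwich} must distinguish $\one$ from a vector in which one component has been raised by about $(\log\rho)/k$.
Its growth along the whole orthant is constrained, and on so small a scale this forces it to behave like a polynomial of degree about $G$ rather than $k$.
For the upper bound we build a form which attains this resolution.
The construction uses a polynomial version of the recursion devised by \citet{hmw} for quantum search with unreliable inputs.

\section{Applications}\label{sec:apps}

\citet{ct} analyze Swiss precipitation with $p=44$ and leading eigenvalue $30.15$, and financial losses with $p=30$ and leading eigenvalue about $20.4$.
Table~\ref{tab} evaluates Proposition~\ref{prop:example} with these dimensions and the eigenvalues rounded to integers.
It also includes $p=5$, the dimension of their numerical comparison.
The matrices used are the $\Sigma_j$ and not the matrices estimated from those data.
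The last column, however, applies to every matrix of the given dimension.

\begin{table}[h]
\centering
\begin{tabular}{rrrrrr}
\hline
$p$&$j$&$\theta_{A_-\circ Z}$&$\theta_{A_+\circ Z}$&Ratio&$(1+\sqrt p)^2/4$\\
\hline
5&4&1.25&3.20&2.56&2.62\\
30&20&1.50&15.41&10.27&10.49\\
44&30&1.47&20.47&13.96&14.57\\
\hline
\end{tabular}
\caption{Extremal coefficients of two models with tail pairwise dependence matrix $\Sigma_j$.}\label{tab}
\end{table}

For regions of the type $C_V$, agreement within a factor $2.62$ is automatic in dimension five, so a comparison in that dimension says little about larger ones.
For the region in which all components exceed a threshold, which is used in the precipitation analysis, no finite factor holds uniformly over matrices.
Indeed, for $1<j<p$, \eqref{eq:polar} gives the set $\{x:\min_ix_i>1\}$ measure zero under $A_-\circ Z$, and measure $(\sqrt j-\sqrt\lambda)^2/p$ under $A_+\circ Z$.
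The latter is $0.55$ when $p=44$ and $j=30$.

\section{Discussion}

For a union of half-spaces with nonnegative normals, every completely positive factorization of the tail pairwise dependence matrix gives the limiting probability to within a factor $(1+\sqrt p)^2/4$.
This guarantee is essentially the best possible.
More generally, any approximation to $\theta_X$ computed from the tensor of order $k$ must be wrong by a factor of at least $\rho(p,k)^{1/2}$ for one of the two models in Proposition~\ref{prop:dual}.
This error persists when the tensor is known exactly, and so it cannot be removed by collecting more data.

These are worst-case statements.
A particular matrix, or an additional modeling assumption, may restrict the risk much more.
We have not determined the constants in Proposition~\ref{prop:main}, nor the exact value of $\rho(p,k)$ at finite $p$ for $k\ge3$.

\appendix
\section{Appendix}

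Below, $c$ denotes a universal constant which may change from line to line, and $T_n$ is the Chebyshev polynomial of degree $n$.
We use the classical inequalities of Markov and Chebyshev.
If a real polynomial $f$ has degree at most $n$ and $|f|\le1$ on $[0,1]$, then
\begin{equation}\label{eq:classical}
|f'(0)|\le2n^2,\qquad |f(s)|\le T_n(2s-1)\le(4s)^n\quad(s\ge1).
\end{equation}

\subsection{Lemmas}

The first lemma is used for Proposition~\ref{prop:fixed}.
Write $m_a(x)=p^{-1}\sum_ix_i^a$.

\begin{lemma}\label{lem:homog}
Let $q(t)=\sum_{j=1}^kq_jt^j$ satisfy $0\le q\le1$ on $[0,1]$.
There is a form $Q$ of degree $k$ such that $0\le Q(x)\le\|x\|^k$ on $\R^p_+$, and such that $Q-q_1m_k$ is a linear combination of products $m_{a_1}\cdots m_{a_j}$ with $j\ge2$, $a_i\ge1$ and $\sum_ia_i=k$.
The coefficients of this combination do not depend on $p$.
\end{lemma}

\noindent{\em Proof of Lemma~\ref{lem:homog}:}
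Fix $x\in\R^p_+$, and put $D=\operatorname{diag}(x)$, $u_i=(x_i/p)^{1/2}$, $A=uu^T$ and $B=D-A$.
By the Cauchy--Schwarz inequality $(u^Tv)^2\le\sum_ix_iv_i^2$, so both $A$ and $B$ are positive semidefinite.
Define $M_j=M_j(x)$ by
\[
\tr(D-sA)^k=\sum_{j=0}^k\binom kj(-s)^jM_j .
\]
For $j\ge1$, $M_j$ is the average trace of the products of $j$ factors $A$ and $k-j$ factors $D$.
Since $u^TD^{a-1}u=m_a$, each such trace equals some $m_{a_1}\cdots m_{a_j}$ with $a_i\ge1$ and $\sum_i a_i=k$.
In particular $M_1=m_k$.
Thus $Q=\sum_{j=1}^kq_jM_j$ has the stated structure, and it remains to bound it.

We use Theorem 1.4 of \citet{heinavaara} for the function $y_+^k=\max(y,0)^k$.
It states that for any Hermitian matrices $A,B$ there is a positive measure $\mu$ on $\R^2$ such that
\[
\tr(\xi A+\eta B)_+^k=\int(\xi a+\eta b)_+^k\,\dd\mu(a,b),\qquad \xi,\eta\in\R;
\]
we have absorbed a factor $k(k+1)$ into $\mu$.
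Taking $(\xi,\eta)=(-1,0)$ and $(0,-1)$ shows that in our case $\mu$ is concentrated on $\R^2_+$.
Let $\pi$ be the image of $(a+b)^k\dd\mu$ under $t=a/(a+b)$.
This is a positive measure on $[0,1]$ with total mass $\tr D^k$.
Taking $(\xi,\eta)=\pm(1-s,1)$ gives
\begin{equation}\label{eq:trace}
\tr\{\pm(D-sA)\}_+^k=\int\{\pm(1-st)\}_+^k\,\dd\pi(t).
\end{equation}
As $y^k=y_+^k+(-1)^k(-y)_+^k$, it follows that $\tr(D-sA)^k=\int(1-st)^k\dd\pi$.
Hence $M_j=\int t^j\dd\pi$, and because $q(0)=0$,
\[
Q(x)=\int_{(0,1]}q\,\dd\pi .
\]

The matrix $A$ has rank at most one.
By interlacing, for $s>0$ and $i<p$, the $i$th largest eigenvalue of $D-sA$ is at least the $(i+1)$th largest eigenvalue of $D$.
Therefore $\tr(D-sA)_+^k\ge\tr D^k-\|x\|^k$.
Letting $s\to\infty$ in \eqref{eq:trace} with the plus sign, dominated convergence gives $\pi(\{0\})\ge\tr D^k-\|x\|^k$.
Thus $\pi((0,1])\le\|x\|^k$, and the bounds on $Q$ follow.\medskip

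The next lemma is used for the lower bound in Proposition~\ref{prop:main}.

\begin{lemma}\label{lem:growth}
Let $f$ be a polynomial with $|f(z)|\le\max(1,1+z)^k$ for real $z\ge-1$, and let $0<R\le1/e$.
Then $|f(z)|\le\exp\{10kR\log(1/R)\}$ for all complex $z$ with $|z|\le R$.
\end{lemma}

\noindent{\em Proof of Lemma~\ref{lem:growth}:}
We may assume $f\not\equiv0$.
Put $F(w)=f(w^2-1)$, so that $|F(s)|\le\max(1,|s|)^{2k}$ for real $s$.
Let $w=a+{\rm i}b$ be the square root of $1+z$ with $a>0$.
Then $|w-1|=|z|/|w+1|\le R$.

If $U$ is standard Cauchy, the Poisson formula gives $\E\log|a+bU-\zeta|=\log\max(|w-\zeta|,|\bar w-\zeta|)$ for every complex $\zeta$.
Summing over the roots of $F$,
\[
\log|F(w)|\le\E\log|F(a+bU)|\le2k\,\E\log(1+R+R|U|)\le2k\{R+\E\log(1+R|U|)\}.
\]
Since $\Pr(|U|>y)\le2/(1+y)$,
\[
\E\log(1+R|U|)\le\int_0^\infty\frac{2R\,\dd y}{(1+Ry)(1+y)}=\frac{2R\log(1/R)}{1-R}\le4R\log(1/R).
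\]
The result follows because $\log(1/R)\ge1$.\medskip

The remaining lemmas give the upper bound in Proposition~\ref{prop:main}.
We begin with a polynomial of degree $O(m)$ which detects changes of size $1/(m\log m)$ near $1$, yet grows only moderately beyond $1$.
Put
\[
\kappa_m=\sum_{j=1}^m\frac1j,\qquad b_0=\frac{e^{-8}}9,\qquad b_1=\frac{e^{-8}}4 .
\]

\begin{lemma}\label{lem:bump}
Let $m\ge4$ be an integer and $\delta=1/(m\kappa_m)$.
There is a nonnegative polynomial $h$ of degree at most $6m$ such that
\begin{enumerate}
\item[(i)] $h\le b_0$ on $[0,1-3\delta]$, and $h\ge b_1$ on $[1,1+\delta]$;
\item[(ii)] $h\le1$ on $[0,1+1/m]$, and $h(y)\le y^{12m}$ for $y\ge1$.
\end{enumerate}
\end{lemma}

\noindent{\em Proof of Lemma~\ref{lem:bump}:}
For real $s$ let
\[
E(s)=\prod_{j=1}^m\Big(1+\frac{{\rm i}s}j\Big),\qquad K(s)=\frac{\operatorname{Im}E(s)}{s\kappa_m}.
\]
Then $K$ is a real polynomial of degree less than $m$, with $K(0)=1$.
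Set $s=m(y-1)$ and $h(y)=e^{-8}y^{4m}K(s)^2$.

An argument of $E(s)$ is $\phi=\sum_j\arctan(s/j)$, and $|\phi|\le|s|\kappa_m$.
Also $1\le|E(s)|^2\le\sinh(\pi s)/(\pi s)\le e^{4|s|}$.
Hence
\[
K(s)^2\le|E(s)|^2\min\{1,(s\kappa_m)^{-2}\}\le e^{4|s|}\min\{1,(s\kappa_m)^{-2}\}.
\]
For $y\ge0$ we have $y^{4m}\le e^{4s}$.
Thus $e^8h(y)\le\min\{1,(s\kappa_m)^{-2}\}$ for $0\le y\le1$, and $e^8h(y)\le e^{8s}$ for $y\ge1$.
This proves the first claim in each of (i) and (ii).

If $0<s\le1/\kappa_m$, then $\pi s\kappa_m/4\le\phi\le1$.
It follows that $\sin\phi\ge2\phi/\pi\ge s\kappa_m/2$ and $K(s)\ge1/2$, which completes (i).
For $1\le y\le2$, the inequality $y-1\le\log y/\log2$ gives $e^{8s}\le y^{12m}$.
For $y\ge2$, we have $|K(s)|\le|E(s)|\le\prod_j(my/j)\le(ey)^m$, so $h(y)\le e^{2m}y^{6m}\le y^{9m}$.
This completes (ii).\medskip

The next lemma is an algebraic version of the algorithm of \citet{hmw}, modified so that the polynomials are nonnegative everywhere.

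\begin{lemma}\label{lem:search}
There is a universal integer $c_0\ge1$ with the following property.
For each integer $\ell\ge1$ there are polynomials $P_1,\ldots,P_p$, nonnegative on $\R^p$ and of degree at most $c_03^\ell$, such that for $y\in[0,1]^p$:
\begin{enumerate}
\item[(i)] $\sum_iP_i(y)\le1$;
\item[(ii)] if $y_{i_0}\ge b_1$, then $\sum_{i:y_i>b_0}P_i(y)\ge1/11$ or $P_{i_0}(y)\ge9^{\ell-1}/(2p)$.
\end{enumerate}
\end{lemma}

\noindent{\em Proof of Lemma~\ref{lem:search}:}
Fix an integer $n$ with $\exp\{-n(b_1-b_0)^2/2\}\le1/200$.
Let $a_r(t)$ be the square of the polynomial $\Pr\{{\rm Bin}(nr,t)\ge nr(b_0+b_1)/2\}$.
It has degree at most $2nr$ and maps $[0,1]$ into itself.
By Hoeffding's inequality, $a_r\le100^{-r}$ on $[0,b_0]$ and $a_r\ge1-100^{-r}$ on $[b_1,1]$.
Define
\begin{gather*}
w_{1i}=a_1(y_i)/p,\qquad s_r=\sum_iw_{ri},\qquad w_{r+1,i}=(3-4s_r)^2a_{r+1}(y_i)w_{ri},\\
P_i=\sum_{r=1}^\ell w_{ri}\prod_{j<r}(1-s_j)^2 .
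\end{gather*}
These polynomials are nonnegative on $\R^p$.
The largest degree $d_r$ of the $w_{ri}$ satisfies $d_1\le2n$ and $d_{r+1}\le3d_r+2n(r+1)$.
Hence $d_r\le2n3^r\sum_{j\ge1}j3^{-j}\le2n3^r$, and $c_0=6n$ suffices.

Let $y\in[0,1]^p$.
The identity $1-s(3-4s)^2=(1-s)(1-4s)^2$ shows inductively that $0\le s_r\le1$.
Put $\Pi=\prod_{r\le\ell}(1-s_r)^2$.
Since $s\le1-(1-s)^2\le2s$ on $[0,1]$, telescoping gives
\[
(1-\Pi)/2\le\sum_iP_i\le1-\Pi,
\]
which proves (i).

If $y_i\le b_0$, then $w_{ri}\le9^{r-1}100^{-r}/p$, so all such indices together contribute at most $1/91$ to $\sum_iP_i$.
Suppose first that $\sum_{r\le\ell}s_r\ge1/8$.
Then $\Pi\le e^{-1/4}$, and
\[
\sum_{i:y_i>b_0}P_i\ge\frac{1-e^{-1/4}}2-\frac1{91}>\frac1{11}.
\]
Otherwise we keep only the last term of $P_{i_0}$.
Using $\prod(1-u_j)\ge1-\sum u_j$ for $u_j\in[0,1]$,
\[
P_{i_0}\ge\frac{9^{\ell-1}}p\prod_{r<\ell}\Big(1-\frac{4s_r}3\Big)^2(1-s_r)^2\prod_{r\le\ell}(1-100^{-r})
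\ge\frac{9^{\ell-1}}p\Big(\frac56\Big)^2\Big(\frac78\Big)^2\frac{98}{99}>\frac{9^{\ell-1}}{2p}.
\]
This proves (ii).\medskip

We now combine the two constructions, and integrate over a threshold to obtain a form.

\begin{lemma}\label{lem:form}
Let $m\ge4$ be an integer with $m\kappa_m\le k$.
Then some form of degree $k$ satisfies \eqref{eq:sandwich} with
\[
\rho\le c\Big\{\exp\Big(\frac{6k}{m\kappa_m}\Big)+\frac{pm^2}{k^2}\Big\}.
\]
\end{lemma}

\noindent{\em Proof of Lemma~\ref{lem:form}:}
If $k/m<84c_0$, use $\sum_ix_i^k$.
Otherwise let $\ell\ge1$ be the largest integer for which $d=c_03^\ell$ satisfies $28md\le k$.
Then $3^\ell>k/(84c_0m)$.
Take $h$ and $\delta$ from Lemma~\ref{lem:bump}, and note that $3\delta\le1/2$ and $k\delta\ge1$.
Take $P_i$ from Lemma~\ref{lem:search}, and let $h$ act componentwise on vectors.

Put $\varepsilon=(1-3\delta)^k\ge e^{-6k\delta}$.
Let $\gamma$ be the function equal to $0$ on $[0,1-3\delta]$, to $\varepsilon$ on $(1-3\delta,1)$, and to $1$ on $[1,\infty)$.
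On $\R^p_+$ define
\[
\Phi(y)=\sum_{i=1}^p\gamma(y_i)P_i\{h(y)\}\ge0,\qquad Q(x)=k\int_0^\infty u^{k-1}\Phi(x/u)\,\dd u .
\]

First we check that $Q$ is a form.
The polynomial $P_i\{h(y)\}$ has degree at most $6md<k$.
For a monomial $y^\beta$ of degree $j<k$,
\[
\int_0^\infty u^{k-1}\gamma(x_i/u)(x/u)^\beta\,\dd u=x^\beta x_i^{k-j}\int_0^\infty v^{j-k-1}\gamma(v)\,\dd v .
\]
The last integral is finite, and both sides vanish when $x_i=0$.
So $Q$ agrees on $\R^p_+$ with a form of degree $k$.

Next we bound $Q$ from above.
Let $M=\|y\|$.
If $M\le1+1/m$, then $h(y)\in[0,1]^p$, and so $\Phi(y)\le\gamma(M)$.
If $M>1+1/m$, put $N=M^{12m}$, so that $h(y)/N\in[0,1]^p$.
The polynomial $s\mapsto\sum_iP_i\{sh(y)/N\}$ has degree at most $d$ and maps $[0,1]$ into itself.
By \eqref{eq:classical} at $s=N$, and since $M^m\ge2$,
\[
\Phi(y)\le(4N)^d\le M^{14md}\le M^{k/2}.
\]
Thus $\Phi(y)\le M^{k/2}$ whenever $M\ge1$.
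For $x\in\Sph$ we conclude that
\[
Q(x)\le k\int_0^1u^{k/2-1}\dd u+\varepsilon k\int_1^{1/(1-3\delta)}u^{k-1}\dd u\le3 .
\]

Finally we bound $Q$ from below.
Let $x\in\Sph$ with $x_{i_0}=1$, let $1/(1+\delta)\le u\le1$, and put $y=x/u$.
Then $h(y)\in[0,1]^p$, $h(y_{i_0})\ge b_1$ and $\gamma(y_{i_0})=1$.
Moreover $h(y_i)>b_0$ implies $y_i>1-3\delta$, and hence $\gamma(y_i)\ge\varepsilon$.
Lemma~\ref{lem:search}(ii) gives
\[
\Phi(y)\ge\omega:=\min\{\varepsilon/11,\ 9^{\ell-1}/(2p)\}.
\]
Since $\Phi\ge0$ elsewhere, $Q(x)\ge\omega\{1-(1+\delta)^{-k}\}\ge\omega/2$.
Therefore $2Q/\omega$ satisfies \eqref{eq:sandwich} with $\rho=6/\omega$.
The lower bounds on $\varepsilon$ and $3^\ell$ finish the proof.

\subsection{Proofs of propositions and corollary}

\noindent{\em Proof of Proposition~\ref{prop:upper}:}
Write the common matrix as $\Sigma=UDU^T$, where $D$ is a positive diagonal $r\times r$ matrix and $U^TU=I$.
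Put $B=D^{-1/2}U^T$.
The $r$ coordinates of $w\mapsto Bw$ are orthonormal in both $L^2(H_X)$ and $L^2(H_Y)$.
Both measures are concentrated on the range of $\Sigma$, and $x=\Sigma B^TBx$ for $x$ in this range.
For such $x$,
\[
v^Tx=\int(v^Tw)\,(Bw)^TBx\,\dd H_Y(w).
\]
Let $g(x)=\sup_{v\in V}v^Tx$, $N=(\int g^2\dd H_Y)^{1/2}$ and $b=\int g(w)Bw\,\dd H_Y(w)$.
Bessel's inequality gives $\|b\|_2\le N$.

For $v\in V$ and $w\in\Sph$ we have $0\le v^Tw\le g(w)$, and so $|v^Tw-g(w)/2|\le g(w)/2$.
Write $v^Tw=g(w)/2+\{v^Tw-g(w)/2\}$ in the integral, apply the Cauchy--Schwarz inequality to the second part, and take the supremum over $v$.
This yields
\[
0\le g(x)\le\tfrac12b^TBx+\tfrac12N\|Bx\|_2 .
\]
By Minkowski's inequality in $L^2(H_X)$,
\[
\Big(\int g^2\,\dd H_X\Big)^{1/2}\le\tfrac12\|b\|_2+\tfrac12N\sqrt r\le\tfrac12(1+\sqrt r)N .
\]
Squaring and using \eqref{eq:polar} gives the result.\medskip

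\noindent{\em Proof of Proposition~\ref{prop:example}:}
Counting subsets shows that $A_-A_-^T$ has diagonal entries $1$ and off-diagonal entries $(j-1)/(p-1)=1-\lambda$.
By \eqref{eq:model}, $\theta_{A_-\circ Z}=\binom pj/\binom{p-1}{j-1}=p/j$.
The matrix $\Sigma_j$ has eigenvalue $j$ on $\one$ and eigenvalue $\lambda\le j$ on its orthogonal complement.
So $A_+$ is nonnegative and $A_+^2=\Sigma_j$.
The largest entry of each of its columns is $\{\sqrt j+(p-1)\sqrt\lambda\}/p$, which gives $\theta_{A_+\circ Z}$.

Define $\phi,\phi_0\in[0,\pi/2]$ by $\cos^2\phi=j/p$ and $\cos^2\phi_0=1/p$.
The ratio of the two coefficients is
\[
p\cos^2\phi\,\cos^2(\phi-\phi_0)=\tfrac14\{1+\sqrt p\cos(2\phi-\phi_0)\}^2 .
\]
We have $2\phi=\phi_0$ exactly when $j=(p+\sqrt p)/2$, which is an integer if $p$ is a perfect square.
In general, rounding $j$ changes $\phi$ by $O(1/p)$, because $j/p\to1/2$.
It therefore changes the ratio by $O(1/p)$.

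If $p=4^n$, let $K$ be the $n$th Kronecker power of the $4\times4$ matrix $\one\one^T-2I$.
It is symmetric with entries $\pm1$, and satisfies $K^2=pI$ and $K\one=\sqrt p\,\one$.
With $j=(p+\sqrt p)/2$, the matrix $A=(\one\one^T+K)/(2\sqrt j)$ has entries $0$ and $j^{-1/2}$, and no zero column.
Thus $\theta_{A\circ Z}=p/j$.
Also $AA^T=\{pI+(p+2\sqrt p)\one\one^T\}/(4j)=\Sigma_j$.\medskip

\noindent{\em Proof of Proposition~\ref{prop:dual}:}
If $Q$ satisfies \eqref{eq:sandwich} and $\Sigma_X^{(k)}=\Sigma_Y^{(k)}$, then
\[
\theta_X\le\int Q\,\dd H_X=\int Q\,\dd H_Y\le\rho\,\theta_Y .
\]
Let $\Delta$ be the uniform distance on $\Sph$ from the constant $1$ to the finite-dimensional space of forms of degree $k$, and let $Q_0$ attain it.
We have $\Delta<1$ because $1/p\le m_k\le1$ on $\Sph$.
We have $\Delta>0$ because $\max(1,z)^k$ is not a polynomial on $z\ge0$.
The form $Q_0/(1-\Delta)$ satisfies \eqref{eq:sandwich} with $\rho=(1+\Delta)/(1-\Delta)$.

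By the Hahn--Banach and Riesz theorems there is a signed measure on $\Sph$, of total variation $1$ and total mass $\Delta$, which annihilates all forms of degree $k$.
Its positive and negative parts have the same tensor, and have masses $(1+\Delta)/2$ and $(1-\Delta)/2$.
Average both over permutations of the coordinates, and multiply by a common constant to obtain unit scales.
By Carath\'eodory's theorem, each can then be replaced by a finitely supported measure with the same mass and tensor.
Representing an atom of mass $s$ at $w$ by the column $s^{1/k}w$ gives two models \eqref{eq:model} whose extremal coefficients have ratio $(1+\Delta)/(1-\Delta)$.\medskip

\noindent{\em Proof of Proposition~\ref{prop:fixed}:}
For the lower bound we symmetrize and apply Markov's inequality; compare \citet{abe} and \citet{ns}.
Let $Q$ satisfy \eqref{eq:sandwich}, and let $\xi$ have independent Bernoulli$(t)$ components.
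Then $\varphi(t)=\E Q(\xi)$ is a polynomial of degree at most $k$, with $0\le\varphi\le\rho$ on $[0,1]$ and $\varphi'(0)=\sum_iQ(e_i)\ge p$.
Applying \eqref{eq:classical} to $2\varphi/\rho-1$ gives $p\le k^2\rho$.

For the upper bound, take $Q$ from Lemma~\ref{lem:homog} with $q(t)=\{1-T_k(1-2t)\}/2$, for which $q_1=k^2$.
Put $\varepsilon=p^{-1/(k+1)}$ and $Q_1=Q+\varepsilon m_k$.
Let $x\in\Sph$, so that $Q_1(x)\le1+\varepsilon$.
If $m_k(x)\ge k^2/(\varepsilon p)$, then $Q_1(x)\ge k^2/p$.
Otherwise, for $1\le a\le k$,
\[
m_a(x)\le m_k(x)^{a/k}\le m_k(x)^{1/k}\le k^{2/k}\varepsilon .
\]
Obtain $x'$ from $x$ by changing one component equal to $1$ to $0$.
Each $m_a$ decreases by $1/p$, and all these moments lie in $[0,1]$.
So each product of between two and $k$ of them changes by at most $k^{1+2/k}\varepsilon/p$.
Since $Q(x')\ge0$,
\[
Q_1(x)\ge Q(x)-Q(x')\ge(k^2-c_k\varepsilon)/p,
\]
where $c_k$ depends only on $k$.
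For large $p$, Proposition~\ref{prop:dual} now gives
\[
\rho(p,k)\le\frac{(1+\varepsilon)p}{k^2-c_k\varepsilon}=\frac p{k^2}+O(\varepsilon p).
\]

\noindent{\em Proof of Proposition~\ref{prop:main}:}
For $L>0$ write $G_k(L)=L\log(1+k/L)$.
This function is increasing, is at most $k$, and satisfies $G_k(aL)\le aG_k(L)$ for $a\ge1$.
Put $p_*=p/\log^2(1+k)$, so that $\Lambda=\log(e+p_*)\ge1$ and $G=G_k(\Lambda)$.
Since $G_k(1)\le G\le\Lambda G_k(1)$,
\begin{equation}\label{eq:compare}
p_*/\Lambda^2\le p/G^2\le p_* .
\end{equation}

{\em Lower bound.}
Let $Q$ satisfy \eqref{eq:sandwich} with $\rho=\rho(p,k)\ge1$, and put $L=1+\log\rho$.
We claim that
\begin{equation}\label{eq:claim}
p\le c\,\rho\,G_k(L)^2 .
\end{equation}
If $k<15L$, then $G_k(L)\ge k(\log16)/15$, and the claim follows from $p\le k^2\rho$.
So assume $k\ge15L$, and put
\[
z_0=2L/k,\qquad R=ez_0\le1/e,\qquad J=\lceil10kR\log(1/R)\rceil\le56\,G_k(L).
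\]
Note that $(1+z_0)^k\ge e^{kz_0/2}=e\rho$.

With $\xi$ as in the previous proof, write
\[
F(t,z)=\E Q(\one+z\xi)=\sum_{j=0}^kf_j(t)z^j .
\]
The coefficient of $z^j$ in $Q(\one+z\xi)$ has degree at most $j$ in $\xi$, so $f_j$ is a polynomial of degree at most $j$.
For $t\in[0,1]$ and real $z\ge-1$, \eqref{eq:sandwich} gives $0\le F(t,z)\le\rho\max(1,1+z)^k$.
By Lemma~\ref{lem:growth}, $|F(t,z)|\le\rho e^J$ for complex $|z|\le R$.
Cauchy's estimate then gives $|f_j(t)|z_0^j\le\rho e^{J-j}$ for $t\in[0,1]$.

Let $\varphi_j(t)=(1+z_0)^{-k}f_j(t)z_0^j$ and $\varphi=\sum_j\varphi_j$.
On $[0,1]$ we have $0\le\varphi\le\rho$ and $|\varphi_j|\le\rho e^{J-j}$.
Hence $\sum_{j\le J}\varphi_j$, which has degree at most $J$, is bounded there by $2\rho$ in absolute value.
Apply Markov's inequality to this sum, and separately to each remaining $\varphi_j$, to obtain
\[
\varphi'(0)\le4J^2\rho+2\rho\sum_{i\ge1}(J+i)^2e^{-i}\le cJ^2\rho .
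\]
On the other hand,
\[
\varphi'(0)=(1+z_0)^{-k}\sum_{i=1}^p\{Q(\one+z_0e_i)-Q(\one)\}\ge p\{1-\rho(1+z_0)^{-k}\}\ge p/2 .
\]
This proves \eqref{eq:claim}.

If $\rho\ge p_*$, then $\rho\ge p/G^2$ by \eqref{eq:compare}.
Otherwise $L\le2\Lambda$, so $G_k(L)\le2G$, and \eqref{eq:claim} gives $\rho\ge p/(cG^2)$.
Together with $\rho\ge1$, this proves the lower bound.

{\em Upper bound.}
If $k\le8$, then $\rho(p,k)\le p\le64p/G^2$.
So let $k\ge9$.
Put $W=\max(2,\Lambda/12)$, and let $m$ be the least integer with $m\ge4$ and $m\kappa_m\ge k/W$.
We show that
\begin{equation}\label{eq:choice}
m\kappa_m\le k,\qquad k/m\ge G_k(W)/4 .
\end{equation}
For $m=4$ this holds because $4\kappa_4=25/3$ and $G_k(W)\le k$.
For $m>4$, minimality gives $m\kappa_m\le2(m-1)\kappa_{m-1}<2k/W\le k$, and so $k/m>W\kappa_m/2$.
Also $1+k/W\le1+m\kappa_m\le(m+1)^2$, whence $\kappa_m\ge\log(m+1)\ge\frac12\log(1+k/W)$.
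This proves \eqref{eq:choice}.

Since $G_k(W)\ge G/12$, Lemma~\ref{lem:form} and Proposition~\ref{prop:dual} give
\[
\rho(p,k)\le c\big(e^{6W}+p/G^2\big)\le c\big(e^{12}+e^{\Lambda/2}+p/G^2\big).
\]
Finally, $e^{\Lambda/2}\le c\,e^\Lambda/\Lambda^2=c(e+p_*)/\Lambda^2\le c(e+p/G^2)$ by \eqref{eq:compare}.\medskip

\noindent{\em Proof of Corollary~\ref{cor:regimes}:}
In cases (i) and (ii), $\Lambda/\log p\to1$.
Hence $G\asymp k$ in case (i), and $G\asymp\log^2p$ in case (ii).
By \eqref{eq:compare}, $p/G^2$ is bounded if and only if $p_*$ is bounded, which gives (iii).

\begin{thebibliography}{99}

\bibitem[Aron et al.(1993)]{abe}
Aron, R., Beauzamy, B., and Enflo, P. (1993).
Polynomials in many variables: real vs complex norms.
{\em Journal of Approximation Theory}, 74:181--198.

\bibitem[Barvinok(2003)]{barvinok}
Barvinok, A. (2003).
Approximating a norm by a polynomial.
In {\em Geometric Aspects of Functional Analysis}, Lecture Notes in Mathematics 1807. arXiv:math/0105069.

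\bibitem[Basrak et al.(2002)]{bdm}
Basrak, B., Davis, R.~A., and Mikosch, T. (2002).
A characterization of multivariate regular variation.
{\em Annals of Applied Probability}, 12:908--920.

\bibitem[Cooley and Thibaud(2019)]{ct}
Cooley, D. and Thibaud, E. (2019).
Decompositions of dependence for high-dimensional extremes.
{\em Biometrika}, 106:587--604. Numbering follows arXiv:1612.07190.

\bibitem[Engelke and Ivanovs(2017)]{ei}
Engelke, S. and Ivanovs, J. (2017).
Robust bounds in multivariate extremes.
{\em Annals of Applied Probability}, 27:3706--3734.

\bibitem[Hein\"avaara(2025)]{heinavaara}
Hein\"avaara, O. (2025).
Tracial joint spectral measures.
{\em Inventiones Mathematicae}. Numbering follows arXiv:2310.03227.

\bibitem[H{\o}yer et al.(2003)]{hmw}
H{\o}yer, P., Mosca, M., and de Wolf, R. (2003).
Quantum search on bounded-error inputs.
In {\em Proceedings of ICALP 2003}. arXiv:quant-ph/0304052.

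\bibitem[Hult and Lindskog(2006)]{hl}
Hult, H. and Lindskog, F. (2006).
On Kesten's counterexample to the Cram\'er--Wold device for regular variation.
{\em Bernoulli}, 12:133--142.

\bibitem[Kiriliouk and Zhou(2022)]{kz}
Kiriliouk, A. and Zhou, C. (2022).
Estimating probabilities of multivariate failure sets based on pairwise tail dependence coefficients.
arXiv:2210.12618.

\bibitem[Linial and Nisan(1990)]{ln}
Linial, N. and Nisan, N. (1990).
Approximate inclusion-exclusion.
{\em Combinatorica}, 10:349--365.

\bibitem[Nisan and Szegedy(1994)]{ns}
Nisan, N. and Szegedy, M. (1994).
On the degree of Boolean functions as real polynomials.
{\em Computational Complexity}, 4:301--313.

\bibitem[Resnick(2007)]{resnick}
Resnick, S.~I. (2007).
{\em Heavy-Tail Phenomena: Probabilistic and Statistical Modeling}. Springer, New York.

\bibitem[Varj\'u(2007)]{varju}
Varj\'u, P.~P. (2007).
Approximation by homogeneous polynomials.
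{\em Constructive Approximation}, 26:317--337.

\bibitem[Yuen et al.(2020)]{ysc}
Yuen, R., Stoev, S., and Cooley, D. (2020).
Distributionally robust inference for extreme Value-at-Risk.
{\em Insurance: Mathematics and Economics}, 92:70--89.

\end{thebibliography}

\end{document}
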